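\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Sh}{\operatorname{H}}
\newcommand{\vN}{\operatorname{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sch}{\mathsf{s}}
\newcommand{\ps}{\mathsf{p}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\avg}[1]{\langle #1\rangle_j}

\begin{document}

\title{Optimal von Neumann Entropy Estimation\\ at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
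We prove that the sample complexity of estimating the von Neumann entropy of a $d$-dimensional quantum state, with additive error $\varepsilon\le\min\{1,\frac13\log d\}$ and failure probability $\delta\le 1/3$, is
\[
\Theta\!\left(\frac{d^2}{\varepsilon\ell^2(1+\varepsilon\ell^2)}+\frac{\log^2(d)\log(1/\delta)}{\varepsilon^2}\right),
\qquad \ell=\log\!\left(e+\frac{d^2}{\log(1/\delta)}\right).
\]
The case $\delta=1/3$ is due to Chen, Gao and Wang (2026) and Wang (2026). At constant error, their sample size already suffices, up to a constant factor, for failure probability $\exp(-d^{1.99})$. For large errors $1\le\varepsilon\le0.49\log d$ and constant $\delta$, we show that the sample complexity is $\Theta(d^2e^{-4\varepsilon}/(\varepsilon^2\log^4 d))$. Our estimator recovers a resolvent of the state from one Young diagram by solving a fixed-point equation, and its fluctuations are sub-Gaussian. The lower bounds rest on a $\chi^2$ inequality for Schur--Weyl distributions that is effective for any number of matched moments.
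\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

How many observations determine the entropy of a source? For the Shannon entropy $\Sh(\alpha)=\sum_i\alpha_i\log(1/\alpha_i)$ of a distribution on $d$ points, the answer at additive error $\varepsilon$ and constant confidence is $\Theta(\frac{d}{\varepsilon\log d}+\frac{\log^2d}{\varepsilon^2})$ \cite{VV11,JVHW15,WY16}. The optimal bounds come from polynomial approximation and its dual, moment matching.

The quantum problem asks for the von Neumann entropy
\[
\vN(\rho)=-\tr(\rho\log\rho)
\]
from independent samples of a $d$-dimensional state $\rho$. Let $n^*(d,\varepsilon,\delta)$ be the least $n\ge1$ for which some measurement of $\rho^{\otimes n}$ returns, for every $\rho$, a number within $\varepsilon$ of $\vN(\rho)$ with probability at least $1-\delta$. The Empirical Young Diagram (EYD) estimator uses a number of samples quadratic in $d$ \cite{AISW20,BMW16}, and \cite{FOW26} showed that the exponent $2$ cannot be lowered. Chen, Gao and Wang \cite{CGW26}, together with the lower bound of Wang \cite{Wan26a}, established
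\begin{equation}\label{eq:cgw}
n^*(d,\varepsilon,1/3)=\Theta\!\left(\frac{d^2}{\varepsilon\log^2(d)(1+\varepsilon\log^2(d))}+\frac{\log^2(d)}{\varepsilon^2}\right).
\end{equation}
Their analysis assumes $\varepsilon\le1$.

For smaller $\delta$, taking a median of repeated runs multiplies \eqref{eq:cgw} by $\log(1/\delta)$. Such repetition is known to be wasteful for identity testing \cite{DGPP18} and for quantum min-entropy estimation \cite{Wan26b}. To our knowledge, the corresponding question for the von Neumann entropy was open:
\[
\textit{What is the cost of estimating the von Neumann entropy with high confidence?}
\]
We answer it for every failure probability.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $0<\varepsilon\le\min\{1,\frac13\log d\}$ and $0<\delta\le1/3$. Put
\begin{equation}\label{eq:ell}
L=\log(1/\delta),\qquad \ell=\log(e+d^2/L).
\end{equation}
Then, with universal implied constants,
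\[
n^*(d,\varepsilon,\delta)=\Theta\!\left(\frac{d^2}{\varepsilon\ell^2(1+\varepsilon\ell^2)}+\frac{L\log^2(d)}{\varepsilon^2}\right).
\]
\end{theorem}

The upper bound shows that, for any fixed $\gamma>0$, the sample size \eqref{eq:cgw} suffices up to a constant factor whenever $\delta\ge\exp(-\varepsilon d^{2-\gamma})$. At constant error, this saves a factor of up to $d^{2-\gamma}$ over repetition. The lower bound shows that the answer is not simply \eqref{eq:cgw} plus the two-point term $L\log^2(d)/\varepsilon^2$. For example, at constant error and $L=d^2/\log^3d$, that sum is $\Theta(d^2/\log d)$, while the true complexity is $\Theta(d^2/(\log\log d)^4)$.

The same methods handle errors larger than $1$. The problem becomes trivial only at $\varepsilon=\frac12\log d$, and we cover every fixed fraction of this range.

\begin{theorem}\label{thm:large}
Fix $0<\gamma<1/2$ and let $d$ be sufficiently large in terms of $\gamma$. Let $1\le\varepsilon\le(\frac12-\gamma)\log d$ and $D=de^{-2\varepsilon}/\varepsilon$. For $\exp(-D^{2-\gamma})\le\delta\le1/3$,
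\[
n^*(d,\varepsilon,\delta)=\Theta_\gamma\!\left(\frac{d^2e^{-4\varepsilon}}{\varepsilon^2\log^4(d)}\right).
\]
\end{theorem}

Already at $\delta=1/3$, this is smaller than the expression in \eqref{eq:cgw} by a factor of order $e^{4\varepsilon}$. We do not determine $n^*$ for $\varepsilon>1$ outside the stated range, and we do not study running time. Table~\ref{tab:main} compares Theorem~\ref{thm:main} with earlier bounds.

\begin{table}[!htp]
\centering
\caption{Sample complexity at failure probability $\delta=e^{-L}$, with $\ell$ as in \eqref{eq:ell}.}
\label{tab:main}
\begin{tabular}{ccc}
\toprule
Type & Sample Complexity & References\\
\midrule
Upper bound & $O\!\left(\dfrac{d^2}{\varepsilon}+\dfrac{L\log^2(dL/\varepsilon)}{\varepsilon^2}\right)$ & Implied by \cite{BMW16,AISW20}\\
\addlinespace
Upper bound & $O\!\left(\dfrac{Ld^2}{\varepsilon\log^2(d)(1+\varepsilon\log^2(d))}+\dfrac{L\log^2(d)}{\varepsilon^2}\right)$ & Implied by \cite{CGW26}\\
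\addlinespace
Lower bound & $\Omega\!\left(\dfrac{d^2}{\varepsilon\log^2(d)(1+\varepsilon\log^2(d))}+\dfrac{\log^2(d)}{\varepsilon^2}\right)$ & \cite{Wan26a}\\
\midrule
Both & $\Theta\!\left(\dfrac{d^2}{\varepsilon\ell^2(1+\varepsilon\ell^2)}+\dfrac{L\log^2(d)}{\varepsilon^2}\right)$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Technique Overview}

\paragraph{Prior approaches.}
The EYD estimator concentrates because the diagram is the shape of a random word, and changing one letter changes each partial row sum by at most one \cite{OW17,AISW20}. Its bias, however, forces a quadratic sample size. The estimator of \cite{CGW26} reduces the bias with a polynomial of degree about $\sqrt{d/\varepsilon}$; a related method is optimal for spectrum estimation \cite{BST26}. These analyses bound variances, and so do not give exponential tails. We need small bias and strong concentration in the same statistic.

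\paragraph{The resolvent estimator.}
Let $x_1,\dots,x_d$ be the eigenvalues of $n\rho$, and let
\[
A(s)=\sum_i\frac{x_i}{x_i+s}.
\]
We estimate $A(s)$ when $\re s$ exceeds a constant multiple of $\min\{d,\sqrt n\}$. An integral of $A$ over a half-line $[s_0,\infty)$ gives a regularized entropy. The remainder is an average of $\log(1/z_i)$, where $z_i=x_i/(x_i+s_0)$. We approximate this logarithm by a polynomial of degree $O(\ell)$, whose average is a contour integral of $A$ around $s_0$.

To estimate $A$, we use the Cauchy transform $a_\lambda$ of Kerov's cotransition measure \cite{Ker00} of the observed diagram $\lambda$, and solve $w=a_\lambda(s+w)$. This equation is suggested by Biane's asymptotic description of characters by free cumulants \cite{Bia98,Bia01}. It is analogous to inverting the Marchenko--Pastur equation in covariance estimation \cite{EK08}. We prove a finite-sample version, valid for every spectrum, from a commutation relation of Jucys--Murphy elements. Concentration follows from Greene's theorem and Talagrand's inequality; \cite{Wan26b} uses a related argument for the first row of $\lambda$.

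\paragraph{The lower bound.}
Like \cite{WY16,Wan26a,FOW26}, we match moments. The master theorem of \cite{Wan26a} matches $\Omega(\log d)$ of them to make the trace distance small. We can match only about $\ell$, and the two experiments may then be almost perfectly distinguishable. We view their Poissonized Schur--Weyl distributions as vectors in a weighted Hilbert space of symmetric functions. The Cauchy identity maps one vector to the other by an operator exponential. With $K$ matched moments, the exponent has norm at most $d^2e^{-\Omega(K)}$, which explains the choice $K\approx\log(d^2/L)$.

\section{Preliminaries}

Logarithms are natural. The letter $C$ and the constants implied by $O(\cdot)$ are universal unless a dependence is shown. For a complex random variable $Y$ and $p\ge1$, let $\|Y\|_p=(\E|Y|^p)^{1/p}$. For an operator, $\|\cdot\|$ is the operator norm.

\subsection{The logarithm polynomials}

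For a polynomial $P$, write $\|P\|_*=\max_{|z|\le3}|P(z)|$, where $z$ is complex. Let $T_K$ be the Chebyshev polynomial with $T_K(\cos\theta)=\cos K\theta$.

\begin{lemma}[Logarithm polynomials]\label{lem:poly}
There is a constant $C_0\ge2$ such that, for every integer $K\ge1$ and real $b\ge1$, there are real polynomials $P_K$ and $P_{K,b}$ with $\|P_K\|_*\le C_0^K$, $\|P_{K,b}\|_*\le bC_0^K$, and, for $0<z\le1$,
\begin{align}
|\log(1/z)-P_K(z)|&\le\frac{1-z}{2K^2z},\label{eq:poly1}\\
|\log(1/z)-P_{K,b}(z)|&\le b+5+\frac{e^{-2b}}{2bK^2z}.\label{eq:poly2}
\end{align}
\end{lemma}

Appendix~\ref{app:poly} gives the constructions.

\subsection{Young diagrams and permutation observables}

The box $\square$ in row $i$ and column $j$ of a partition $\lambda$ has content $c(\square)=j-i$. We write $\lambda'_j$ for the length of column $j$, $\dim\lambda$ for the dimension of the irreducible representation of $\Sym(|\lambda|)$, $\sch_\lambda$ for the Schur polynomial, and $\ps_j$ for the $j$th power sum. We use the following standard facts.

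\paragraph{Weak Schur sampling (see \cite{OW16,OW17}).}
Let $\rho$ have spectrum $\alpha$. Measuring $\rho^{\otimes n}$ with the isotypic projectors $\Pi_\lambda$ of $\Sym(n)$ gives a partition $\lambda\vdash n$ with at most $d$ rows, with probability $\Pr[\lambda]=\dim(\lambda)\sch_\lambda(\alpha)$. For Haar-random $U$,
\begin{equation}\label{eq:twirl}
\E_U(U\rho U^\dagger)^{\otimes n}=\sum_\lambda\Pr[\lambda]\frac{\Pi_\lambda}{\tr\Pi_\lambda}.
\end{equation}
The outcome has the law of the Robinson--Schensted--Knuth shape of a word of $n$ independent letters drawn from $\alpha$. By Greene's theorem \cite{Gre74}, $\lambda'_1+\dots+\lambda'_J$ is the largest size of a union of $J$ strictly decreasing subsequences of the word. In particular, a union bound gives
\begin{equation}\label{eq:rows}
\Pr[\lambda'_1\ge m]\le\binom nm\frac1{m!}.
\end{equation}

\paragraph{Jucys--Murphy elements (see \cite{OV96}).}
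The operators $X_m=\sum_{i<m}(i\ m)$ are Hermitian, and $X_m$ commutes with $\Sym(m-1)$. Each irreducible representation has a basis indexed by standard tableaux, in which $X_m$ acts by the content of the box labeled $m$.

\paragraph{Kerov's identity \cite{Ker00}.}
For $\lambda\vdash n$, as rational functions of $t$,
\begin{equation}\label{eq:kerov}
n\sum_{\square\text{ removable}}\frac{\dim(\lambda-\square)}{\dim\lambda}\,\frac1{t+c(\square)}
=t-t\prod_{\square\in\lambda}\left(1-\frac1{(t+c(\square))^2}\right).
\end{equation}

\paragraph{Talagrand's inequality \cite[Theorem 4.1.1]{Tal95}.}
We use this consequence of the convex distance inequality. Let $f$ be a real function of a word with independent letters. Suppose every word $w$ has a set $I$ of at most $B$ positions such that $f(w')\ge f(w)-|\{i\in I:w_i\ne w_i'\}|$ for all $w'$. Then $f$ deviates from its median by $u$ or more with probability at most $4e^{-u^2/(4B)}$. Hence
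\begin{equation}\label{eq:talagrand}
\|f-\E f\|_p\le C\sqrt{pB}\qquad(p\ge1).
\end{equation}

\section{The estimator}\label{sec:estimator}

Fix $n\ge1$ and $d\ge2$. Set
\[
r=\min\{d,\lceil6\sqrt n\rceil\},\qquad s_0=200r,\qquad
\mathcal D=\{s\in\mathbb C:\re s\ge100r,\ |s|\le\tfrac32\re s\}.
\]
Thus $r\le7\sqrt n$, and either $r=d$ or $36n\le r^2$. The domain $\mathcal D$ contains $[s_0,\infty)$ and the counterclockwise circle $\Gamma=\{|s-s_0|=100r\}$. Write $\bar c=\max\{c,-r\}$, and define a clipped version of \eqref{eq:kerov}:
\begin{equation}\label{eq:a}
a_\lambda(t)=t-t\prod_{\square\in\lambda}\left(1-\frac1{(t+\bar c(\square))^2}\right).
\end{equation}
We evaluate it only at $t=s+w$ with $s\in\mathcal D$ and $|w|\le10r$. Throughout Sections~\ref{sec:estimator} and~\ref{sec:deviation}, we write $\sigma=\re s$ and $\tau=\re t$. Then $0.9\sigma\le\tau\le1.1\sigma$, $\tau\ge90r$ and $|t|\le2\tau$.

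\begin{lemma}[Fixed point]\label{lem:fixed}
Let $\lambda\vdash n$ have at most $d$ rows, and let $s\in\mathcal D$. The map $w\mapsto a_\lambda(s+w)$ sends the disc $|w|\le3r$ into itself and is $\frac12$-Lipschitz there. Moreover, for $t$ as above,
\begin{equation}\label{eq:crude}
a_\lambda(t)=n/t+O(n^2/\sigma^2).
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:sumsmall}
\sum_{\square\in\lambda}|t+\bar c(\square)|^{-2}\le\frac r{\tau-r}.
\end{equation}
Indeed, if $r=d$, each row contributes at most $\sum_{c>-d}(\tau+c)^{-2}\le1/(\tau-d)$. Otherwise the sum is at most $n/(\tau-r)^2\le r/(\tau-r)$. It follows that $|a_\lambda(s+w)|\le2\tau(e^{r/(\tau-r)}-1)\le3r$ for $|w|\le10r$. Cauchy's estimate bounds the derivative by $3/7$ on $|w|\le3r$.

For \eqref{eq:crude}, note that $(t+\bar c(\square))^{-2}=t^{-2}+O(n/\sigma^3)$. The terms of order at least two in the expansion of the product sum to $O(n^2/\sigma^4)$.
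\end{proof}

\begin{algorithm}[H]
\caption{Resolvent estimator}\label{alg:main}
\begin{algorithmic}[1]
\Require A real polynomial $P$ and $n$ samples of a $d$-dimensional state $\rho$.
\State Obtain $\lambda$ by weak Schur sampling of $\rho^{\otimes n}$.
\State For $s\in\mathcal D$, let $\widehat A(s)$ be the unique solution of $w=a_\lambda(s+w)$ with $|w|\le3r$.
\State \Return the real part $\widehat S_P$ of
\begin{equation}\label{eq:estimator}
\log\frac n{s_0}+\int_{s_0}^\infty\left(\frac{\widehat A(s)}n-\frac1s\right)\dd s
+P(1)-\frac1{2\pi\mathrm i}\oint_\Gamma P\!\left(\frac s{s-s_0}\right)\frac{\widehat A(s)}n\dd s.
\end{equation}
\end{algorithmic}
\end{algorithm}

The function $\widehat A$ is continuous, as a uniform limit of fixed-point iterates. The first integral converges absolutely by \eqref{eq:crude}.

Let $\alpha$ be the spectrum of $\rho$, let $x_i=n\alpha_i$, and let $A(s)=\sum_ix_i/(x_i+s)$. Denote by $S_P$ the value of \eqref{eq:estimator} with $A$ in place of $\widehat A$. We first bound the deterministic part of the error.

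\begin{proposition}[Bias]\label{prop:bias}
For the polynomials of Lemma~\ref{lem:poly},
\[
|S_{P_K}-\vN(\rho)|\le\frac{100dr}{K^2n},\qquad
|S_{P_{K,b}}-\vN(\rho)|\le b+6+\frac{100dr\,e^{-2b}}{bK^2n}.
\]
\end{proposition}

\begin{proof}
Sums below run over $\alpha_i>0$. Put $z_i=x_i/(x_i+s_0)$. Since $A(s)/n=\sum_i\alpha_i/(s+x_i)$, the first two terms of $S_P$ add up to
\[
\sum_i\alpha_i\log\frac n{x_i+s_0}=\vN(\rho)-\sum_i\alpha_i\log(1/z_i).
\]
Outside $\Gamma$, the only possible pole of $P(s/(s-s_0))/(s+x_i)$ is at $-x_i$, with residue $P(z_i)$. At infinity this function is $P(1)/s+O_{P,s_0,x_i}(|s|^{-2})$. Its integral over $\Gamma$ is therefore $2\pi\mathrm i\,(P(1)-P(z_i))$, and
\[
\vN(\rho)-S_P=\sum_i\alpha_i\bigl(\log(1/z_i)-P(z_i)\bigr).
\]
Now apply \eqref{eq:poly1} and \eqref{eq:poly2}, using $\alpha_i(1-z_i)/z_i=s_0/n$ and $\sum_i\alpha_i/z_i\le1+ds_0/n$.
\end{proof}

The random part of the error is sub-Gaussian.

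\begin{proposition}[Deviation]\label{prop:deviation}
For every state $\rho$, real polynomial $P$ and $L\ge1$, with probability at least $1-e^{-L}$,
\[
|\widehat S_P-S_P|\le C\sqrt L\left(\frac{\log d}{\sqrt n}+\frac{r\|P\|_*}n\right).
\]
\end{proposition}

\section{Deviation analysis}\label{sec:deviation}

Fix $s\in\mathcal D$. We have
\begin{equation}\label{eq:m}
|A(s)|\le\sum_j\frac{x_j}{|x_j+s|}\le m,\qquad\text{where } m=\min\{d,n/\sigma\}\le r.
\end{equation}
So we may take $t=s+A(s)$, and we do so for the rest of this section. We show that $a_\lambda(t)$ concentrates and that its mean is close to $A(s)$. We then integrate over $s$. All errors are measured by
\begin{equation}\label{eq:v}
v(\sigma)=\min\left\{\sqrt{\frac d\sigma},\ \frac{\sqrt n}\sigma,\ \frac{n^{3/2}}{\sigma^2}\right\}.
\end{equation}
Since $m/\sigma\le\min\{1,d/\sigma,n/\sigma^2\}$, we have $m/\sigma\le v(\sigma)$. Also $v(\sigma)\le1$, because $\sigma\ge r$.

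\subsection{Concentration of content statistics}

\begin{lemma}[Fluctuations]\label{lem:conc}
For $p\ge1$, we have $\|a_\lambda(t)-\E a_\lambda(t)\|_p\le C\sqrt p\,v(\sigma)$.
\end{lemma}

\begin{proof}
For an integer $y\ge-r$, let $N_y$ count the boxes of content at most $y$. Column $j$ contains $(\lambda'_j-(j-y-1)_+)_+$ such boxes. The expression $\lambda'_j-(j-y-1)_+$ is nonincreasing in $j$, and it is nonpositive for $j>d+y$. Therefore
\[
N_y=\max_{0\le J\le d+y}\ \sum_{j=1}^J\bigl(\lambda'_j-(j-y-1)_+\bigr).
\]
Realize $\lambda$ as the shape of a random word. For a given word, take a maximizing $J$ and a largest union $I$ of $J$ strictly decreasing subsequences. If another word differs from it in $k$ positions of $I$, deleting those positions leaves a union of $J$ strictly decreasing subsequences of the new word. By Greene's theorem, $N_y$ drops by at most $k$. Furthermore,
\[
|I|\le\min\{n,d(d+y)\}\le\min\{n,d(\tau+y)\}.
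\]
The last step uses $\tau\ge d$ if $r=d$, and $d(\tau+y)\ge r^2\ge n$ otherwise. Thus \eqref{eq:talagrand} applies to $N_y$ with $B=\min\{n,d(\tau+y)\}$.

Let $g(c)=-\log(1-(t+c)^{-2})$ for $c\ge-r$, using the principal branch. Then $|g'(c)|\le C(\tau+c)^{-3}$. Summation by parts gives
\[
Z:=\sum_{\square\in\lambda}g(\bar c(\square))=ng(n)-\sum_{y=-r}^{n-1}\bigl(g(y+1)-g(y)\bigr)N_y.
\]
The last sum has at most $8n$ terms. By Minkowski's inequality,
\[
\|Z-\E Z\|_p\le C\sqrt p\sum_{y=-r}^{n-1}\frac{\sqrt{\min\{n,d(\tau+y)\}}}{(\tau+y)^3}
\le C\sqrt p\min\left\{\frac{\sqrt d}{\sigma^{3/2}},\frac{\sqrt n}{\sigma^2},\frac{n^{3/2}}{\sigma^3}\right\}.
\]
Finally, $a_\lambda(t)=t(1-e^{-Z})$, and $|Z|\le1$ by \eqref{eq:sumsmall}. The map $Z\mapsto t(1-e^{-Z})$ is $O(\sigma)$-Lipschitz on the unit disc, which proves the lemma.
\end{proof}

\subsection{The self-consistent equation}

\begin{lemma}[Mean]\label{lem:mean}
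We have $|\E a_\lambda(t)-A(s)|\le Cv(\sigma)$.
\end{lemma}

\begin{proof}
Add an auxiliary register with index $n+1$. Let $|j\rangle$ be an eigenvector of $\rho$ with eigenvalue $\alpha_j$, taken from an orthonormal eigenbasis, and write
\[
\avg Y=\tr\bigl((\rho^{\otimes n}\otimes|j\rangle\langle j|)Y\bigr).
\]
Let $W$ swap registers $n$ and $n+1$. With $f(c)=1/(t+\bar c)$, define
\[
R=f(X_n),\qquad R'=f(X_{n+1}),\qquad g_j=\tr\bigl((\rho^{\otimes(n-1)}\otimes|j\rangle\langle j|)R\bigr).
\]
Both $R$ and $R'$ have norm at most $1/(\tau-r)$, and both are within $O(n/\sigma^2)$ of $I/t$ in norm.

\emph{Removing the clipping.}
Let $\eta=\Pr[\lambda'_1>r]$. If $r=d$, then $\eta=0$. Otherwise \eqref{eq:rows} gives
\[
\eta\le\left(\frac{e^2n}{(r+1)^2}\right)^{r+1}\le e^{-9\sqrt n}\le\frac1n.
\]
Let $\Pi$ be the sum of the isotypic projectors of $\Sym(n+1)$ over shapes with at most $r+1$ rows. By the branching rule, $\avg{I-\Pi}\le\eta$. Every linear combination $Y$ of register permutations commutes with $\Pi$, and hence
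\begin{equation}\label{eq:split}
|\avg Y|\le\|Y\Pi\|+\|Y\|/n.
\end{equation}
On the range of $\Pi$ all contents are at least $-r$, so there $R=(t+X_n)^{-1}$ and $R'=(t+X_{n+1})^{-1}$. The relation $X_{n+1}=WX_nW+W$ can be written as $W(t+X_{n+1})=(t+X_n)W+I$. On the range of $\Pi$ we thus have
\[
(t+X_{n+1})R'=I,\qquad WR'=RW-RR',\qquad R'-WRW=-WRR'.
\]
On the whole space, the operators $(t+X_{n+1})R'-I$, $WR'-RW+RR'$ and $R'-WRW$ have norms $O(n/\sigma)$, $O(1/\sigma)$ and $O(n/\sigma^2)$, respectively. Applying \eqref{eq:split} to each gives
\begin{align}
t\avg{R'}+\avg{X_{n+1}R'}&=1+O(1/\sigma),\label{eq:sd1}\\
n\avg{WR'}&=n\avg{RW}-n\avg{RR'}+O(1/\sigma),\label{eq:sd2}\\
\avg{R'}&=\avg{WRW}+O(1/\sigma^2).\label{eq:sd3}
\end{align}

\emph{Evaluating the terms.}
Swapping the last two registers of the state gives $\avg{WRW}=g_j$. Tracing out the last register gives
\[
\avg{RW}=\tr\bigl(\rho^{\otimes n}R\,(I^{\otimes(n-1)}\otimes|j\rangle\langle j|)\bigr)=\alpha_jg_j.
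\]
The state and $R'$ both commute with $\Sym(n)$. This gives $\avg{X_{n+1}R'}=n\avg{WR'}$. It also allows us to average $R$ over conjugation by $\Sym(n)$ inside $\avg{RR'}$. By Schur's lemma,
\[
n\avg{RR'}=\sum_{\lambda\vdash n}b_\lambda\avg{\Pi_\lambda R'},\qquad
b_\lambda=n\sum_{\square\text{ removable}}\frac{\dim(\lambda-\square)}{\dim\lambda}f(c(\square)).
\]
Substitute these identities and $t=s+A(s)$ into \eqref{eq:sd1}--\eqref{eq:sd3}. We obtain
\begin{equation}\label{eq:sd}
1=(s+x_j)g_j-\sum_\lambda\bigl(b_\lambda-A(s)\bigr)\avg{\Pi_\lambda R'}+O(1/\sigma).
\end{equation}

\emph{Solving the equation.}
Since $\Pi_\lambda$ commutes with $R'$, we have $|\avg{\Pi_\lambda R'}|\le\Pr[\lambda]/(\tau-r)$. Also $\sum_jx_jg_j=n\tr(\rho^{\otimes n}R)=\E b_\lambda$. Multiply \eqref{eq:sd} by $x_j/(s+x_j)$, sum over $j$, and use \eqref{eq:m}:
\begin{equation}\label{eq:contract}
|\E b_\lambda-A(s)|\le\frac m{\tau-r}\E|b_\lambda-A(s)|+\frac{Cm}\sigma
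\le\frac12\E|b_\lambda-A(s)|+Cv(\sigma).
\end{equation}
By \eqref{eq:kerov}, $b_\lambda=a_\lambda(t)$ when $\lambda'_1\le r$. For the other shapes, both equal $n/t+O(n^2/\sigma^2)$. Those shapes occur only if $r<d$, in which case $m=n/\sigma$. So $\E|b_\lambda-a_\lambda(t)|\le C\eta n^2/\sigma^2\le Cm/\sigma\le Cv(\sigma)$, and \eqref{eq:contract} holds with $a_\lambda(t)$ in place of $b_\lambda$. Finally, Lemma~\ref{lem:conc} gives
\[
\E|a_\lambda(t)-A(s)|\le|\E a_\lambda(t)-A(s)|+Cv(\sigma).
\]
Substituting and rearranging proves the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:deviation}}

\begin{proof}
Both $\widehat A(s)$ and $A(s)$ lie in the disc of radius $3r$. Lemma~\ref{lem:fixed} gives
\[
|\widehat A(s)-A(s)|\le\tfrac12|\widehat A(s)-A(s)|+|a_\lambda(s+A(s))-A(s)|.
\]
By Lemmas~\ref{lem:conc} and~\ref{lem:mean}, it follows that
\[
\|\widehat A(s)-A(s)\|_p\le C\sqrt p\,v(\re s)\qquad(s\in\mathcal D,\ p\ge1).
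\]
Splitting the integral at $n/d$ and $n$ shows that $\int_0^\infty v(\sigma)\dd\sigma=\sqrt n\,(3+\log d)$. The circle $\Gamma$ has length $200\pi r$, and on it $v(\re s)\le1$ and $|s/(s-s_0)|\le3$. Minkowski's integral inequality in \eqref{eq:estimator} now gives
\[
\|\widehat S_P-S_P\|_p\le C\sqrt p\left(\frac{\log d}{\sqrt n}+\frac{r\|P\|_*}n\right).
\]
Take $p=L$ and use Markov's inequality in the form $\Pr[|Y|>e\|Y\|_p]\le e^{-p}$.
\end{proof}

\section{Lower-bound analysis}

We first show that spectra with small entries and matching power sums are hard to distinguish with high confidence. We then construct such spectra with different entropies.

\subsection{Indistinguishability from matching power sums}

Let $h_\lambda=|\lambda|!/\dim\lambda$ be the product of the hook lengths of $\lambda$. For a probability vector $\alpha$, put $\psi_\alpha(\lambda)=h_\lambda\sch_\lambda(\alpha)$.

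\begin{lemma}[Adding boxes]\label{lem:ratio}
Suppose all entries of $\alpha$ are at most $M$. If $\mu\subseteq\lambda$ and $\lambda$ has at most $1/(2M)$ rows, then $\psi_\alpha(\lambda)\ge2^{|\mu|-|\lambda|}\psi_\alpha(\mu)>0$.
\end{lemma}

\begin{proof}
Discard the zero entries of $\alpha$. Let $k\ge1/M$ be the number remaining, and let $\rho=\diag(\alpha)$. Positivity is clear, since $\mu$ has at most $k$ rows.

For a positive definite $k\times k$ matrix $Y$, let $Y_{[i]}$ be its leading $i\times i$ block, and set $\Delta_\mu(Y)=\prod_i\det(Y_{[i]})^{\mu_i-\mu_{i+1}}$. This is the matrix coefficient of a unit highest weight vector in the representation $\mu$ of $\mathrm{GL}_k$. Schur's lemma therefore gives the standard identity $\E_U\Delta_\mu(U^\dagger\rho U)=\sch_\mu(\alpha)/\sch_\mu(1^k)$ for Haar-random $U$; see \cite{OW16}.

Let $G$ be a $k\times k$ standard complex Gaussian matrix with columns $g_1,\dots,g_k$. In its QR decomposition $G=UV$, the unitary $U$ is Haar-random and independent of $V$. The variables $|V_{ii}|^2$ are independent and Gamma distributed, with shape $k-i+1$. Hence
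\begin{equation}\label{eq:gauss}
\E\Delta_\mu(G^\dagger\rho G)=\frac{\sch_\mu(\alpha)}{\sch_\mu(1^k)}\prod_i\E|V_{ii}|^{2\mu_i}
=\frac{\sch_\mu(\alpha)}{\sch_\mu(1^k)}\prod_{\square\in\mu}(k+c(\square))=\psi_\alpha(\mu),
\end{equation}
by the hook-content formula.

It suffices to treat the case where $\lambda/\mu$ is one box, in row $i$. Let $Q$ project onto the orthogonal complement of $\rho^{1/2}g_1,\dots,\rho^{1/2}g_{i-1}$, and put $B=\rho^{1/2}Q\rho^{1/2}\succeq0$. A ratio of consecutive Gram determinants is a squared distance, so
\[
\Delta_\lambda(G^\dagger\rho G)=\Delta_\mu(G^\dagger\rho G)\cdot g_i^\dagger Bg_i,\qquad \tr B\ge1-(i-1)M\ge\tfrac12.
\]
Condition on all columns except $g_i$; this fixes $B$. By the Cauchy--Binet formula, $\Delta_\mu(G^\dagger\rho G)$ is a sum of terms $|F(g_i)|^2$, where each $F$ is a holomorphic polynomial. In coordinates that diagonalize $B$, the monomials $\prod_lz_l^{m_l}$ are orthogonal under the Gaussian measure, with squared norms $\prod_lm_l!$. Multiplying $F$ by a coordinate thus cannot decrease its norm. It follows that
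\[
\E_{g_i}\bigl[g_i^\dagger Bg_i\,|F(g_i)|^2\bigr]\ge\tr(B)\,\E_{g_i}|F(g_i)|^2.
\]
Summing over $F$ and using \eqref{eq:gauss} gives $\psi_\alpha(\lambda)\ge\frac12\psi_\alpha(\mu)$.
\end{proof}

Weak Schur sampling of a Poisson number of samples, with mean $\nu$, has law
\[
Q_\alpha(\lambda)=e^{-\nu}\nu^{|\lambda|}\sch_\lambda(\alpha)/h_\lambda.
\]
This is a Schur measure in the sense of \cite{Oko01}.

\begin{lemma}[Indistinguishability]\label{lem:chi}
Let $\alpha,\beta$ be probability vectors with entries at most $M\le1/2$, such that $\ps_j(\alpha)=\ps_j(\beta)$ for $1\le j\le K$, where $K\ge1$. Suppose $\theta:=M\sqrt{2\nu}\le1/50$, and put $\kappa=\theta^{K+1}/(2M^2)$. Then every function $\varphi$ from partitions to $[0,1]$ satisfies
\[
\E_{Q_\beta}\varphi\le0.01+e^\kappa\sqrt{\E_{Q_\alpha}\varphi}.
\]
\end{lemma}

\begin{proof}
Let $J=\lfloor1/(2M)\rfloor$, and let $\Lambda$ be the set of partitions with at most $J$ rows. Averaging \eqref{eq:rows} over the Poisson sample size gives
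\begin{equation}\label{eq:tail}
Q_\beta(\Lambda^c)\le\frac{\nu^{J+1}}{((J+1)!)^2}\le(2e^2\theta^2)^{J+1}\le0.01.
\end{equation}
Consider formal symmetric series $F=\sum_{\lambda\in\Lambda}F_\lambda\sch_\lambda(y_1,\dots,y_J)$. Those of finite norm
\[
\|F\|_{\mathcal H}^2=\sum_{\lambda\in\Lambda}\omega(\lambda)|F_\lambda|^2,\qquad\omega(\lambda)=\frac{e^{-\nu}\nu^{|\lambda|}}{\psi_\alpha(\lambda)},
\]
form a Hilbert space $\mathcal H$. The series $F^\alpha$ and $F^\beta$ with coefficients $\sch_\lambda(\alpha)$ and $\sch_\lambda(\beta)$ satisfy
\[
\|F^\alpha\|_{\mathcal H}^2=Q_\alpha(\Lambda)\le1,\qquad
\|F^\beta\|_{\mathcal H}^2=\sum_{\lambda\in\Lambda}\frac{Q_\beta(\lambda)^2}{Q_\alpha(\lambda)}.
\]
The Cauchy identity \cite[Chapter I]{Mac95} says that $F^\alpha=\exp(\sum_{j\ge1}\ps_j(\alpha)\ps_j(y)/j)$, and likewise for $\beta$. Hence, as formal series,
\begin{equation}\label{eq:cauchy}
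F^\beta=\exp(\mathcal T)F^\alpha,\qquad\mathcal T=\sum_{j>K}\frac{\ps_j(\beta)-\ps_j(\alpha)}j\,\ps_j(y).
\end{equation}

We bound multiplication by $\ps_j$ on $\mathcal H$. By the Murnaghan--Nakayama rule \cite[Chapter I]{Mac95}, $\ps_j\sch_\mu=\sum_{\lambda:\,\mu\to\lambda}\pm\sch_\lambda$. Here $\mu\to\lambda$ means that the set $\{\lambda_i+J-i\}_{i\le J}$ is obtained from $\{\mu_i+J-i\}_{i\le J}$ by raising one element by $j$. In that case $\mu\subseteq\lambda$ and $|\lambda|=|\mu|+j$, so Lemma~\ref{lem:ratio} gives $\omega(\lambda)\le(2\nu)^j\omega(\mu)$. Each partition has at most $J$ successors and at most $J$ predecessors. By Cauchy--Schwarz,
\[
\|\ps_jF\|_{\mathcal H}^2\le J\sum_{\mu\to\lambda}\omega(\lambda)|F_\mu|^2\le J^2(2\nu)^j\|F\|_{\mathcal H}^2.
\]
Since $|\ps_j(\beta)-\ps_j(\alpha)|\le M^{j-1}$, multiplication by $\mathcal T$ has norm at most $\frac JM\sum_{j>K}\theta^j/j\le\kappa$. Convergence in $\mathcal H$ implies convergence of every coefficient, so the formal exponential in \eqref{eq:cauchy} agrees with the operator exponential. We conclude that
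\[
\sum_{\lambda\in\Lambda}\frac{Q_\beta(\lambda)^2}{Q_\alpha(\lambda)}\le e^{2\kappa}.
\]
The lemma follows from Cauchy--Schwarz on $\Lambda$, together with $\varphi^2\le\varphi$ and \eqref{eq:tail}.
\end{proof}

\begin{proposition}[Reduction]\label{prop:reduction}
Let $0<\delta\le1/3$, and let $K\ge\ell$ be an integer. Let $\alpha,\beta$ be probability vectors on $d-1$ points, with entries at most $M\le1/2$ and the same first $K$ power sums. If $0<q\le1$ and $q(\Sh(\alpha)-\Sh(\beta))>2\varepsilon$, then
\[
n^*(d,\varepsilon,\delta)>\frac1{50000\,qM^2}.
\]
\end{proposition}

\begin{proof}
Suppose some estimator succeeds with $1\le n\le1/(50000qM^2)$ samples. For a unitary $U$ on $\mathbb C^{d-1}$, let
\[
\rho_{\alpha,U}=(1-q)|0\rangle\langle0|\oplus qU\diag(\alpha)U^\dagger,
\]
and define $\rho_{\beta,U}$ in the same way. The two entropies do not depend on $U$, and the first exceeds the second by more than $2\varepsilon$.

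Set $\nu=10nq$. Given a partition $\lambda$, prepare $\Pi_\lambda/\tr\Pi_\lambda$ on $(\mathbb C^{d-1})^{\otimes|\lambda|}$. Add an independent $\mathrm{Poisson}(10n(1-q))$ number of registers in the state $|0\rangle$, and permute all registers uniformly at random. If $\lambda\sim Q_\alpha$, then \eqref{eq:twirl} and Poisson splitting show that this produces $\mathrm{Poisson}(10n)$ samples of $\rho_{\alpha,U}$ with a common Haar-random $U$. The same holds for $\beta$.

Accept if there are at least $n$ registers and the estimator, run on the first $n$, returns a value below the midpoint of the two entropies. Let $\varphi(\lambda)$ be the acceptance probability. There are fewer than $n$ registers with probability at most $(10e^{-9})^n<0.01$. Hence $\E_{Q_\alpha}\varphi\le\delta$ and $\E_{Q_\beta}\varphi\ge0.99(1-\delta)\ge0.66$.

On the other hand, $\theta^2=20nqM^2\le1/2500$. Since necessarily $M\ge1/d$, we get $\kappa\le d^2e^{-\ell}/100\le L/100$. Lemma~\ref{lem:chi} then gives $0.66\le0.01+\delta^{0.49}<0.6$, a contradiction.
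\end{proof}

\subsection{Hard spectra}

The next lemma serves both theorems. To match power sums exactly with integer multiplicities, it uses the classical fact that rotating a set of Chebyshev nodes preserves its low power sums; see \cite{Liu26} for a recent use in quantum moment estimation.

\begin{lemma}[Hard spectra]\label{lem:hard}
Let $K\ge2$ be an integer, $0<M\le1/e$, $0<\xi\le1/4$ and $g,m>0$. Put $u=\xi Me^{-g}/(2K^2)$. If $m(1+11\xi)+10K^5M\le1$, there are probability vectors $\alpha,\beta$ with entries at most $M$ and the same first $K$ power sums, each with at most
\begin{equation}\label{eq:support}
m(1+11\xi)/u+10K^5+1/M+1
\end{equation}
entries, such that
\begin{equation}\label{eq:gap}
\Sh(\alpha)-\Sh(\beta)\ge m(1-2\xi)g-11K^5M\log(1/M).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Fractional multiplicities.}
Let $h=M/K^2$ and $w=\xi h$, so that $w=2e^gu$. Let $\mathcal X=\{u,w,h,4h,\dots,K^2h\}\subset(0,M]$. Define real numbers $\mu_x$ by the partial fraction expansion
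\[
\Phi(s)=\frac{m(w-u)}{(s+u)(s+w)\prod_{j=1}^K(1+s/(hj^2))}=\sum_{x\in\mathcal X}\frac{\mu_x}{s+x}.
\]
As $\Phi$ vanishes to order $K+2$ at infinity, $\sum_x\mu_xx^i=0$ for $0\le i\le K$. On $[0,w]$ the product over $j$ is at most $e^{2\xi}$. Therefore
\begin{equation}\label{eq:fracgap}
\sum_x\mu_x\log\frac1x=\int_0^\infty\Phi(s)\dd s
\ge m(1-2\xi)\int_0^w\left(\frac1{s+u}-\frac1{s+w}\right)\dd s\ge m(1-2\xi)g.
\end{equation}
Taking residues shows that $\mu_w<0<\mu_u\le m/(1-2\xi)\le m(1+4\xi)$. For the other nodes, the identity
\[
\prod_{i\le K,\,i\ne j}\left|1-\frac{j^2}{i^2}\right|=\frac{(K-j)!\,(K+j)!}{2(K!)^2}\ge\frac12
\]
gives $|\mu_{hj^2}|\le2mwhj^2/(\frac34hj^2)^2\le4m\xi/j^2$. The positive and negative parts of $\mu$ have equal mass, and this mass is thus at most $m(1+11\xi)$.

For each $x\in\mathcal X$, put $\lfloor|\mu_x|/x\rfloor$ copies of $x$ into the list $\alpha$ if $\mu_x>0$, and into the list $\beta$ if $\mu_x<0$. Each list has sum at most $m(1+11\xi)$ and length at most $m(1+11\xi)/u$.

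\emph{Correcting the rounding.}
The polynomials $f_l(x)=1-T_l(1-2x/M)$, $1\le l\le K$, span the polynomials of degree at most $K$ that vanish at $0$. They take values in $[0,2]$ on $[0,M]$, and $\sum_x(\mu_x/x)f_l(x)=0$. So each discrepancy
\[
E_l=\sum_if_l(\alpha_i)-\sum_if_l(\beta_i)
\]
initially has absolute value at most $2(K+2)$. Let $\mathcal B_j(\phi)$ be the list of the $j$ numbers $M\sin^2((\phi+2\pi i)/(2j))$, $0\le i<j$. Summing over roots of unity gives
\[
\sum_{x\in\mathcal B_j(\phi)}f_l(x)=\begin{cases}j-j\cos(l\phi/j),&j\mid l,\\ j,&j\nmid l.\end{cases}
\]
Process $j=1,\dots,K$ in order. With the current value of $E_j$, let $k_j=\lceil|E_j|/j\rceil$. If $k_j>0$, choose $\phi$ with $\cos\phi=E_j/(jk_j)$. Append $k_j$ copies of $\mathcal B_j(\phi)$ to $\alpha$ and $k_j$ copies of $\mathcal B_j(\pi/2)$ to $\beta$. This makes $E_j=0$. It changes $E_l$ only if $j\mid l$, and then by at most $2N_j$, where $N_j=jk_j$. Consequently
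\[
N_j\le5K+2\sum_{i\mid j,\ i<j}N_i.
\]
Since $\sum_{a\ge2}a^{-3}<1/4$, induction gives $N_j\le10Kj^3$. In total, at most $10K^5$ entries are appended to each list.

The first $K$ power sums now agree. In particular the lists have the same sum, which is at most $1$ by hypothesis. Append the same entries to both, at most $1/M+1$ numbers in $[0,M]$, to bring the sums to $1$. This proves \eqref{eq:support}. Each entry contributes between $0$ and $M\log(1/M)$ to the entropy. Relative to \eqref{eq:fracgap}, rounding and correction therefore lose at most $(K+2+10K^5)M\log(1/M)$, which proves \eqref{eq:gap}.
\end{proof}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.}
Run Algorithm~\ref{alg:main} with $P=P_K$, where
\[
K=\max\left\{1,\left\lfloor\frac{\log(d/\sqrt L)}{\log(4C_0)}\right\rfloor\right\}=\Theta(\ell).
\]
If $K\ge2$, then $K^2C_0^K\le(4C_0)^K\le d/\sqrt L$, so $\sqrt L\,rC_0^K/n\le dr/(K^2n)$. If $K=1$, then $\sqrt L\,rC_0^K/n\le7C_0\sqrt{L/n}$. In both cases, Propositions~\ref{prop:bias} and~\ref{prop:deviation} show that, with probability at least $1-\delta$,
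\[
|\widehat S_{P_K}-\vN(\rho)|\le C\left(\frac1{\ell^2}\min\left\{\frac{d^2}n,\frac d{\sqrt n}\right\}+\log(d)\sqrt{\frac Ln}\right).
\]
This is at most $\varepsilon$ once $n$ exceeds a sufficiently large constant times
\[
\min\left\{\frac{d^2}{\varepsilon\ell^2},\frac{d^2}{\varepsilon^2\ell^4}\right\}+\frac{L\log^2d}{\varepsilon^2},
\]
which has the claimed order.

\emph{Lower bound, second term.}
This is the usual two-point argument. Let $\rho_a=(1-a)|0\rangle\langle0|+aI/d$. The standard bounds on the entropy of a mixture give
\[
a\log d\le\vN(\rho_a)\le a\log d+\Sh((a,1-a)),
\]
so $\vN(\rho_{0.9})-\vN(\rho_{0.01})\ge0.8\log d$. Divide $[0.01,0.9]$ into $\lfloor\log(d)/(3\varepsilon)\rfloor\ge1$ equal intervals. One of them, $[a,a']$, satisfies $\vN(\rho_{a'})-\vN(\rho_a)>2\varepsilon$, and its length is at most $6\varepsilon/\log d$.

A sample of $\rho_a$ can be prepared from a Bernoulli variable with mean $a$. An $n$-sample estimator therefore distinguishes the Bernoulli means $a$ and $a'$ with both errors at most $\delta$. By Cauchy--Schwarz,
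\[
\frac49\le(1-\delta)^2\le\delta\left(1+\frac{(a'-a)^2}{a(1-a)}\right)^n\le\exp\left(-L+\frac{Cn\varepsilon^2}{\log^2d}\right).
\]
Since $L\ge\log3$, we have $L-\log(9/4)\ge L/4$. Thus $n=\Omega(L\log^2(d)/\varepsilon^2)$.

\emph{Lower bound, first term.}
For bounded $d$ the second term dominates, so assume that $d$ exceeds a large universal constant. Let $c_0=e^{-40}/64$, and apply Lemma~\ref{lem:hard} with
\[
K=\lceil\ell\rceil,\qquad\xi=\frac14,\qquad g=40,\qquad
M=\max\left\{\frac4d,\frac{\varepsilon K^2}{5c_0d}\right\},\qquad m=\frac{c_0dM}{K^2}.
\]
Here $2\le K=O(\log d)$, $M=O(\log^2(d)/d)$, $m=du/8$ and $\varepsilon/5\le m\le1/5$. The hypotheses of the lemma hold for large $d$. By \eqref{eq:support}, each list has at most $15d/32+10K^5+d/4+1\le d-1$ entries. By \eqref{eq:gap},
\[
\Sh(\alpha)-\Sh(\beta)\ge20m-\frac{11K^7\log d}{c_0d}\,m\ge15m.
\]
Take $q=\varepsilon/(5m)\le1$, so that $q(\Sh(\alpha)-\Sh(\beta))\ge3\varepsilon$. Since
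\[
qM^2=\frac{\varepsilon K^2M}{5c_0d}=O\!\left(\frac{\varepsilon\ell^2(1+\varepsilon\ell^2)}{d^2}\right),
\]
Proposition~\ref{prop:reduction} gives the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The claimed order is $D^2/\log^4d$. For large $d$ we have $d^\gamma\le D\le d$.

\emph{Upper bound.}
If $\varepsilon\le16$, apply Theorem~\ref{thm:main} with error $1$. Since $L\le d^{2-\gamma}$, we have $\ell\ge\gamma\log d$, and $O_\gamma(d^2/\log^4d)$ samples suffice.

If $\varepsilon>16$, run Algorithm~\ref{alg:main} with $P=P_{K,b}$, where
\[
b=\varepsilon-8,\qquad K=\left\lfloor\frac{\gamma^2\log d}{4\log C_0}\right\rfloor,\qquad
n=\left\lceil\left(\frac{1400e^{16}D}{K^2}\right)^2\right\rceil.
\]
Using $r\le7\sqrt n$ and $b\ge\varepsilon/2$, Proposition~\ref{prop:bias} gives
\[
|S_P-\vN(\rho)|\le b+6+\frac{1400e^{16}D}{K^2\sqrt n}\le\varepsilon-1.
\]
We also have $\sqrt L\le D^{1-\gamma/2}$ and $C_0^K\le d^{\gamma^2/4}$. By Proposition~\ref{prop:deviation}, with probability at least $1-\delta$,
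\[
|\widehat S_P-S_P|\le CD^{-\gamma/2}K^2C_0^K\log d\le Cd^{-\gamma^2/4}\log^3d\le1.
\]

\emph{Lower bound.}
Apply Lemma~\ref{lem:hard} with
\[
K=\lceil3\log d\rceil,\qquad\xi=\frac1{100\varepsilon},\qquad g=2\varepsilon+2,\qquad
M=\frac{4K^2e^g}{\xi d},\qquad m=1-12\xi.
\]
Then $K\ge\ell$, $u=2/d$ and $M=400e^2K^2/D$. Also $m(1+11\xi)\le1-\xi$, and $K^5M\log(1/M)=o(\xi)$ as $d\to\infty$, uniformly in $\varepsilon$. So the hypotheses hold for large $d$. Each list has at most $d/2+10K^5+d/400+1\le d-1$ entries, and
\[
\Sh(\alpha)-\Sh(\beta)\ge(1-14\xi)(2\varepsilon+2)-o(1)\ge2\varepsilon+1.
\]
Proposition~\ref{prop:reduction} with $q=1$ gives $n^*(d,\varepsilon,\delta)=\Omega(M^{-2})=\Omega(D^2/\log^4d)$.
\end{proof}

\appendix

\section{Proof of the logarithm-polynomial bounds}\label{app:poly}

This appendix proves Lemma~\ref{lem:poly}. Write $T(z)=T_K(1-2z)$ and $\zeta=2K^2z$. We have $T(0)=1$ and $T'(0)=-2K^2$. On $[0,1]$, the standard Chebyshev bounds are $|T|\le1$, $|T'|\le2K^2$ and $|T''|\le4K^4/3$. They give
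\begin{equation}\label{eq:T1}
\zeta-\zeta^2/6\le1-T(z)\le\zeta\qquad(0\le z\le1).
\end{equation}
The roots $z_i$ of $T$ are positive, and $T(-u)=\prod_i(1+u/z_i)$ with $\sum_i1/z_i=2K^2$. Hence
\begin{equation}\label{eq:T2}
1+2K^2u\le T(-u)\le e^{2K^2u}\qquad(u\ge0).
\end{equation}

\subsection{The polynomial for small errors}

Define
\[
P_K(z)=(1-z)\int_0^\infty\frac{T(-u)^2-T(z)^2}{z+u}\,\frac{\mathrm du}{(1+u)T(-u)^2}.
\]
The first fraction is a polynomial of total degree $2K-1$ in $z$ and $u$. So the integral converges, and $P_K$ is a polynomial of degree at most $2K$. Since $\log(1/z)=\int_0^\infty\frac{1-z}{(z+u)(1+u)}\dd u$, the error on $(0,1]$ is
\[
E(z):=\log(1/z)-P_K(z)=(1-z)T(z)^2\int_0^\infty\frac{\mathrm du}{(z+u)(1+u)T(-u)^2}.
\]
Substitute $y=2K^2u$ and use \eqref{eq:T2}. Then substitute $y'=y/(1+y)\le y$. This gives
\begin{equation}\label{eq:Eup}
0\le E(z)\le(1-z)\int_0^\infty\frac{\mathrm dy}{(\zeta+y)(1+y)^2}
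\le(1-z)\int_0^1\frac{\mathrm dy'}{\zeta+y'}=(1-z)\log(1+1/\zeta),
\end{equation}
which implies \eqref{eq:poly1}.

We also need a lower bound when $\zeta\le1$. By \eqref{eq:T2}, the integral in the formula for $E(z)$ is at least
\[
\int_0^1\frac{e^{-3y}}{\zeta+y}\dd y\ge\int_0^1\frac{1-3y}{\zeta+y}\dd y\ge\log(1/\zeta)-3.
\]
The factor $(1-z)T(z)^2$ lies in $[0,1]$ and is at least $1-3\zeta$. Since $\zeta\log(1/\zeta)\le1/e$, we obtain
\begin{equation}\label{eq:Elow}
E(z)\ge\log(1/\zeta)-5\qquad(0<\zeta\le1).
\end{equation}

\subsection{The polynomial for large errors}

Let $F(z)=(1-T(z)^2)/(2\zeta)$, a polynomial of degree $2K-1$. By \eqref{eq:T1}, $0\le F\le(1-T)/\zeta\le1$ on $(0,1]$. For $\zeta\le1$, we also have $F\ge(1-\zeta/6)(1-\zeta/2)\ge1-\zeta$. Define
\[
V=bT+(\log b)F,\qquad P_{K,b}=P_K+V.
\]
The error of $P_{K,b}$ is $E-V$.

If $\zeta\ge1$, then $0\le E\le\log2$ and $-b\le V\le bT+(\log b)(1-T)\le b$. So $|E-V|\le b+1$.

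Now let $\zeta\le1$. Then
\[
0\le(b+\log b)(1-\zeta)\le V\le b-b\zeta/2+\log b.
\]
By \eqref{eq:Elow} and the inequality $\log y\le y/2$,
\[
E-V\ge-b-5+b\zeta/2-\log(b\zeta)\ge-b-5.
\]
For the upper bound, \eqref{eq:Eup} gives $E\le\log(2/\zeta)$. If $\zeta\ge1/b$, then $E-V\le\log(2b)\le b$. If $\zeta<1/b$, then $V\ge b+\log b-2$, and
\[
E-V\le b+3+\log\frac{e^{-2b}}{b\zeta}\le b+3+\frac{e^{-2b}}{b\zeta}.
\]
This proves \eqref{eq:poly2}.

\subsection{Growth in the complex plane}

By \eqref{eq:poly1} and \eqref{eq:poly2}, $|P_K|\le2$ and $|P_{K,b}|\le8b$ on $[1/2,1]$. Both polynomials have degree at most $2K$. In the basis $T_j(4z-3)$, $0\le j\le2K$, their coefficients are therefore at most $4$ and $16b$ in absolute value, respectively. For $|z|\le3$, the Chebyshev recurrence gives $|T_j(4z-3)|\le31^j$. Hence $\|P_K\|_*\le C_0^K$ and $\|P_{K,b}\|_*\le bC_0^K$ for a universal $C_0$. \qed

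\end{document}
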